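\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\|#1\|}

\title{The Method of Moments for Empirical Measures under an $L^p$ Bound: A Sharp Threshold at $n^{1/(p+1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many moments are needed to locate an empirical measure when light tails are replaced by an $L^p$ bound, for fixed $1\le p<\infty$. Suppose that two lists of $n$ real numbers have $p$th absolute moment at most one and share their first $r$ moments. For $n^{1/(p+1)}\ll r\ll n$, the largest possible 1-Wasserstein distance between their empirical measures is $(\kappa_p+o(1))\,n^{1/p}r^{-1-1/p}$, with an explicit constant $\kappa_p$. We then consider arbitrarily dependent random vectors of fixed dimension and bounded $p$th moment, whose first $r<n$ projected empirical moments have standard deviation at most $\delta\le 1/2$. We find, up to constants, the worst expected distance between the empirical measure and its mean. Finally, under an $L^p$ bound, a growth condition on the fluctuations of the first $r_n$ moments can replace the tail hypothesis in a concentration theorem of Amini and Vinas exactly when $r_n/n^{1/(p+1)}\to\infty$.
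\end{abstract}

\section{Introduction}

Quantitative forms of the method of moments usually have two hypotheses: the moments are close, and the tails are light. Amini and Vinas~\cite{AV} proved such a result for the empirical measure $\mu_n$ of $n$ dependent variables. If each empirical moment has vanishing variance, and the variables have sub-Gaussian moments up to an order that tends to infinity, then $\ex W_1(\mu_n,\ex\mu_n)\to0$.

For general probability measures, a bound on one moment cannot replace the tail hypothesis. The lognormal law, for instance, shares all of its moments with other laws. Empirical measures behave differently, since $n$ moments determine $n$ real points by Newton's identities. With enough moments, therefore, the tail hypothesis becomes unnecessary, and we ask how many are enough.

We show that under an $L^p$ bound the threshold is $n^{1/(p+1)}$. We also find the optimal rate, with its exact constant for equal moments on the line in the range $n^{1/(p+1)}\ll r\ll n$. For comparison, Kong and Valiant~\cite{KV} proved that measures on $[-R,R]$ with $r$ equal moments are within $CR/r$ in $W_1$, which is optimal for that class. See~\cite{MMRS} for noisy Chebyshev moments and~\cite{RW} for light tails. An $L^p$ bound allows $R=n^{1/p}$, so this estimate needs $r\gg n^{1/p}$ and loses a factor $r^{1/p}$. The comparison theorems of Wu and Yang~\cite{WY} for atomic measures use a number of moments proportional to the number of atoms. Anari et al.~\cite{AOSS} study how well $r$ moments determine the largest of $n$ points.

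Our upper bounds spend part of the polynomial degree on the largest points. This is the idea of deflation in numerical linear algebra. The closest work is that of Bhattacharjee et al.~\cite{BJMMR}, who obtain a similar balance, up to logarithms, for estimating spectra from matrix--vector products. Their algorithms have access to the matrix, and their lower bound counts queries; it does not give lists with equal moments.

The main difficulty in our lower bound is that all atoms must have the same weight while the moments agree exactly. We place almost all points in an oscillating cluster at the origin and round its weights to integers. The rounding error is then cancelled by moving about $r$ further points near Chebyshev nodes. An argument with Jacobi matrices shows that no arrangement has a better leading constant.

\section{Preliminaries}

Throughout, $p\in[1,\infty)$ is fixed and $T_k$ is the $k$th Chebyshev polynomial. For a list $x=(x_1,\dots,x_n)$ of points in $\reals^d$, let $\mu_x=\frac1n\sum_i\delta_{x_i}$. We use the dual form $W_1(\mu,\nu)=\sup_f\int f\,d(\mu-\nu)$, where $f$ ranges over 1-Lipschitz functions.

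The \emph{counting function} of two lists $x,y\in\reals^n$ is $U(t)=\#\{i:x_i\le t\}-\#\{i:y_i\le t\}$. It takes integer values, and for locally Lipschitz $g$,
\begin{equation}\label{eq:U}
 nW_1(\mu_x,\mu_y)=\int|U|,\qquad \int Ug'=\sum_i g(y_i)-\sum_i g(x_i).
\end{equation}

\begin{definition}[Admissible Pairs]
Let $1\le r<n$ be integers. A pair $x,y\in\reals^n$ is admissible if
\[
 \sum_i|x_i|^p\le n,\qquad \sum_i|y_i|^p\le n,\qquad \sum_i x_i^k=\sum_i y_i^k\quad(1\le k\le r).
\]
We write $\Delta_p(n,r)$ for the supremum of $W_1(\mu_x,\mu_y)$ over admissible pairs.
\end{definition}

The results are expressed through the quantities
\[
 \rho_p(n,r)=\frac1r\Bigl(\frac nr\Bigr)^{1/p},\qquad
 \gamma_p=\frac1\pi\int_0^\pi|\cos\theta|^p\,d\theta,\qquad
 \kappa_p=\pi\gamma_p^{-1/p}.
\]
For example, $\kappa_1=\pi^2/2$ and $\kappa_2=\sqrt2\,\pi$.

\subsection{Chebyshev Pairs and Band-Limited Functions}

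For $N\ge1$, let $\theta_j=j\pi/N$, $w_0=w_N=1$, and $w_j=2$ for $0<j<N$. Given $u\in\reals^{N-1}$, put $u_0=u_N=0$ and
\begin{equation}\label{eq:tau}
 \tau_u=\sum_{j=0}^N(-1)^jw_j\,\delta_{\cos(\theta_j+u_j)}.
\end{equation}
The atoms of even and of odd index, repeated $w_j$ times, form two lists of $N$ points in $[-1,1]$. If $\norm{u}_\infty\le1/(2N)$, the atoms keep their order, so the counting function of these lists has $\int|U|=2$. For $0\le k<N$ we have $\int T_k\,d\tau_0=\sum_{j=0}^{2N-1}(-1)^je^{\mathrm ik\theta_j}=0$. Thus for $u=0$ the lists share their first $N-1$ moments. We call this standard example (see~\cite{AOSS}) the \emph{Chebyshev pair} of size $N$.

\begin{lemma}[Bernstein and Krein]\label{lem:classical}
Let $\omega>0$.
\begin{enumerate}[(a)]
\item If $F$ is entire of exponential type at most $\omega$ and bounded on $\reals$, then $|F'(z)|\le\omega\, e^{\omega|\im z|}\sup_\reals|F|$ for all $z\in\mathbb C$.
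\item If $f:\reals\to\reals$ is bounded and 1-Lipschitz, there is an entire $F$ of exponential type at most $\omega$, real on $\reals$, with $\sup_\reals|f-F|\le\pi/(2\omega)$.
\end{enumerate}
\end{lemma}
\noindent Both statements are classical; see~\cite[Chapters IV and V]{Akh56}.

\section{Main Results}

The first theorem is deterministic and identifies the leading constant.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is $A=A(p,\epsilon)\ge1$ with the following properties.
\begin{enumerate}[(a)]
\item \textbf{Lower Bound:} If $A\,n^{1/(p+1)}\le r\le n/A$, then
\[ \Delta_p(n,r)\ge(1-\epsilon)\,\kappa_p\,\rho_p(n,r). \]
\item \textbf{Upper Bound:} If $A\le r<n$, then
\[ \Delta_p(n,r)\le(1+\epsilon)\,\kappa_p\,\rho_p(n,r). \]
\end{enumerate}
\end{theorem}

As an illustration, take two real symmetric $n\times n$ matrices of Frobenius norm at most $\sqrt n$ whose first $r$ powers have equal traces. As $r\to\infty$, their spectral distributions are within $(\sqrt2\,\pi+o(1))\,n^{1/2}r^{-3/2}$ of each other. This is attained when $n^{1/3}\ll r\ll n$. We do not determine the leading constant when $r$ is of order $n^{1/(p+1)}$ or of order $n$.

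\subsection{Extension to Dependent Random Vectors}

Let $Y_{1,n},\dots,Y_{n,n}$ be random vectors in $\reals^d$ with any joint law. Let $\mu_n$ be their empirical measure, let $\bar\mu_n=\ex\mu_n$, and set
\[
 s_{k,n}=\sup_{\theta\in S^{d-1}}\var\Bigl(\frac1n\sum_{i=1}^n\langle\theta,Y_{i,n}\rangle^k\Bigr)^{1/2}.
\]
A variable that is not square integrable is assigned infinite variance.

\begin{theorem}\label{thm:rate}
Let $1\le r<n$ and $0\le\delta\le1/2$. Let $\mathcal E$ be the supremum of $\ex W_1(\mu_n,\bar\mu_n)$ over all joint laws with
\[
 \frac1n\sum_{i=1}^n\ex\norm{Y_{i,n}}^p\le1\qquad\text{and}\qquad\max_{1\le k\le r}s_{k,n}\le\delta .
\]
There are positive constants $c(p)$ and $C(d)$ such that
\[
 c(p)\le \mathcal E\Big/\min\Bigl\{1,\ \rho_p(n,r)+\frac1{\log(1/\delta)}\Bigr\}\le C(d),
\]
where $1/\log(1/\delta)$ is read as $0$ if $\delta=0$.
\end{theorem}

The same estimates tell us when the tail hypothesis can be dropped.

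\begin{theorem}\label{thm:threshold}
Fix $d$, and let $r_n<n$ be integers tending to infinity. Consider triangular arrays that satisfy the following conditions.
\begin{enumerate}[(a)]
\item \textbf{One Bounded Moment:} $\sup_n\frac1n\sum_i\ex\norm{Y_{i,n}}^p<\infty$.
\item \textbf{Vanishing Fluctuations:} $s_{k,n}\to0$ for every fixed $k\ge1$.
\item \textbf{Growth of Fluctuations:} For some $\zeta<\infty$, we have $s_{k,n}\le(\zeta\sqrt k)^k$ for all $n$ and $1\le k\le r_n$.
\end{enumerate}
If $r_n/n^{1/(p+1)}\to\infty$, every such array has $\ex W_1(\mu_n,\bar\mu_n)\to0$. Otherwise, there is such an array with exchangeable rows, with $s_{k,n}=0$ for all $k\le r_n$, and with $\limsup_n\ex W_1(\mu_n,\bar\mu_n)>0$.
\end{theorem}

Condition (b) is the variance hypothesis of~\cite{AV}. Condition (c) places the sub-Gaussian growth on the fluctuations, whereas~\cite{AV} places it on the variables. The theorem complements that of~\cite{AV} and does not contain it, since their order $r_n$ may grow arbitrarily slowly. For a fixed even integer $p$, their $\Psi_p$ norm is equivalent to the $L^p$ norm. Hence their tail hypothesis cannot be frozen at order $p$, even if the first $\lfloor n^{1/(p+1)}\rfloor$ empirical moments are nonrandom.

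\section{Polynomial Estimates}

We need three lemmas, one for each half of Theorem~\ref{thm:main} and one for random vectors. The first says that a Chebyshev pair can absorb small moment errors without changing its weights. Brouwer's theory was used for a similar purpose in the construction of spherical designs~\cite{BRV}.

\begin{lemma}[Exact Correction]\label{lem:correct}
Let $N\ge2$ and $|e_k|\le1/(4N)$ for $1\le k<N$. There is $u\in\reals^{N-1}$ with $\norm{u}_2\le1/(2N)$ such that $\int T_k\,d\tau_u=-ke_k$ for $1\le k<N$.
\end{lemma}
\begin{proof}
Since $\int T_k\,d\tau_0=0$, Taylor's formula gives
\[
 \frac1k\int T_k\,d\tau_u=\frac2k\sum_{j=1}^{N-1}(-1)^j\bigl[\cos k(\theta_j+u_j)-\cos k\theta_j\bigr]=-(\Lambda u)_k+Q_k(u).
\]
Here $\Lambda_{kj}=2(-1)^j\sin k\theta_j$, and $Q_k$ is continuous with $|Q_k(u)|\le N\norm{u}_2^2$. Orthogonality of the discrete sine transform gives $\Lambda^\top\Lambda=2NI$, so $\norm{\Lambda^{-1}v}_2\le\norm{v}_\infty$ for all $v$. The map $u\mapsto\Lambda^{-1}(e+Q(u))$ therefore sends the ball $\norm{u}_2\le1/(2N)$ into itself. It has a fixed point by Brouwer's theorem, and this point solves the equations.
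\end{proof}

For the second lemma, let $m\ge4$ and let $z_0<\dots<z_{2m}$ lie in $[-R,R]$. Suppose that $\alpha$ and $\beta$ are probability measures with supports $\{z_0,z_2,\dots,z_{2m}\}$ and $\{z_1,z_3,\dots,z_{2m-1}\}$, and with equal moments up to order $2m-1$. Let $q_0,\dots,q_{m-1}$ be the orthonormal polynomials of $\beta$. In this basis, multiplication by $t$ on $L^2(\beta)$ is a symmetric tridiagonal matrix $J$. Its eigenvalues are $z_1,z_3,\dots,z_{2m-1}$, and we denote its off-diagonal entries by $a_1,\dots,a_{m-1}>0$. Set
\[
 \bar a=\frac1{m-2}\sum_{k=1}^{m-1}a_k .
\]
The proof below adapts the classical argument for Carleman's criterion for Jacobi matrices~\cite[Chapter 1]{Akh65}.

\begin{lemma}[Interlacing Measures]\label{lem:jacobi}
In this setting, let $G$ be entire with $|G(z)|\le e^{\omega|\im z|}$, where $\omega>0$. For every $h>0$,
\[
 \Bigl|\int G\,d(\alpha-\beta)\Bigr|\le4\Bigl(1+\frac Rh\Bigr)\exp\bigl(\omega h-(m-2)\arsinh(h/\bar a)\bigr).
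\]
\end{lemma}
\begin{proof}
Fix $z$ with $|\im z|=h$, and let $K_k=\sum_{j=0}^k|q_j(z)|^2$. The Christoffel--Darboux formula at $(z,\bar z)$ gives $hK_k\le a_{k+1}|q_k(z)q_{k+1}(z)|$ for $k\le m-2$. For $1\le k\le m-2$, write $v=K_{k-1}/K_k$ and $\lambda=K_{k+1}/K_{k-1}$. Then
\[
 \Bigl(\frac h{a_{k+1}}\Bigr)^2\le(1-v)(\lambda v-1)\le\frac{(\lambda-1)^2}{4\lambda}=\sinh^2\Bigl(\frac{\log\lambda}2\Bigr).
\]
Thus $\log(K_{k+1}/K_{k-1})\ge2\arsinh(h/a_{k+1})$. We sum over $k$ and use $1=K_0\le K_1$ and $K_{m-2}\le K_{m-1}$. Since $a\mapsto\arsinh(h/a)$ is convex and decreasing, we obtain
\begin{equation}\label{eq:K}
 \log K_{m-1}\ge\sum_{k=2}^{m-1}\arsinh(h/a_k)\ge(m-2)\arsinh(h/\bar a)=:E .
\end{equation}

Let $\Phi(z)=\int(z-t)^{-1}d(\alpha-\beta)(t)$ and $q(t)=K_{m-1}^{-1}\sum_{j<m}\overline{q_j(z)}q_j(t)$. We have $q(z)=1$ and $\int|q|^2d\alpha=\int|q|^2d\beta=1/K_{m-1}$. As $(1-q(t)^2)/(z-t)$ is a polynomial in $t$ of degree less than $2m$,
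\begin{equation}\label{eq:Phi}
 |\Phi(z)|=\Bigl|\int\frac{q(t)^2}{z-t}\,d(\alpha-\beta)(t)\Bigr|\le\frac2{hK_{m-1}}\le\frac2he^{-E}.
\end{equation}

The moment conditions give $\Phi(z)=O(|z|^{-2m-1})$ at infinity, so $\Phi$ is a constant multiple of $1/\prod_j(z-z_j)$. On the line $\operatorname{Re}z=R+h$ we have $|z-z_j|\ge|R+\mathrm ih-z_j|$ for all $j$, and hence $|\Phi(z)|\le|\Phi(R+\mathrm ih)|$. The line $\operatorname{Re}z=-R-h$ is symmetric. The final bound in~\eqref{eq:Phi} therefore holds on the whole boundary of the rectangle $[-R-h,R+h]\times[-h,h]$. This boundary has length $4R+8h$, and the claim follows from Cauchy's formula $\int G\,d(\alpha-\beta)=\frac1{2\pi\mathrm i}\oint G\Phi\,dz$.
\end{proof}

The third lemma allows moment errors and holds in every dimension. We smooth the test function as in~\cite{KV} and interpolate at atoms as in~\cite{WY}, but only at the largest ones. We work directly in $\reals^d$, because the linear comparison of $W_1$ with its one-dimensional projections invoked in~\cite{AV} fails for $d\ge2$: the optimal H\"older exponent on a ball is $2/(d+2)$~\cite{BG,NWS}.

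\begin{lemma}[Interpolation at the Largest Points]\label{lem:kergin}
Let $x,y$ be lists of $n$ points in $\reals^d$, let $2\le r\le n$, and put $\ell=\lfloor r/2\rfloor$. Define
\[
 B=\Bigl(\frac1\ell\sum_{i=1}^n(\norm{x_i}^p+\norm{y_i}^p)\Bigr)^{1/p},\qquad
 D_j=\sum_{i_1,\dots,i_j\in[d]}\Bigl|\int v_{i_1}\cdots v_{i_j}\,d(\mu_x-\mu_y)(v)\Bigr| .
\]
If $\omega>0$ and $2e\omega B\le r$, then
\[
 W_1(\mu_x,\mu_y)\le\frac{C(d)}\omega+\sum_{j=1}^r\frac{2^j\omega^{j-1}}{j!}D_j .
\]
\end{lemma}
\begin{proof}
It suffices to test against bounded 1-Lipschitz functions $f$. Fix a Schwartz probability density $\varphi$ whose Fourier transform is supported in the unit ball, and let $F=f*\omega^d\varphi(\omega\,\cdot)$. Then $\norm{f-F}_\infty\le C(d)/\omega$ and $F$ is 1-Lipschitz. Applying Lemma~\ref{lem:classical}(a) repeatedly along lines shows that the multilinear form $D^kF(v)$ has norm at most $\omega^{k-1}$, for all $v$ and $k\ge1$.

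Write $\int_{[\xi_0,\dots,\xi_k]}g$ for the integral of $g(\xi_0+\sum_{i=1}^kt_i(\xi_i-\xi_0))$ over the simplex $\{t_i\ge0,\ \sum t_i\le1\}$, which has volume $1/k!$. For any nodes $\xi_1,\dots,\xi_r$, the Newton form of Kergin interpolation~\cite{Ker,Mic} states that $F=P+\mathcal R$, where
\begin{align*}
 P(v)&=\sum_{k=0}^{r-1}\int_{[\xi_1,\dots,\xi_{k+1}]}D^kF\,[v-\xi_1,\dots,v-\xi_k],\\
 \mathcal R(v)&=\int_{[\xi_1,\dots,\xi_r,v]}D^rF\,[v-\xi_1,\dots,v-\xi_r].
\end{align*}
Take the first $r-\ell$ nodes to be $0$. Take the last $\ell$ nodes to be the points of largest norm among the $2n$ data points, counted with multiplicity. Their average norm is at most $B$, and every other data point has norm at most $B$. The remainder vanishes at the nodes. At any other data point, the arithmetic--geometric mean inequality gives
\[
 |\mathcal R(v)|\le\frac{\omega^{r-1}}{r!}B^{r-\ell}(2B)^\ell\le\frac1\omega\Bigl(\frac{2e\omega B}r\Bigr)^r\le\frac1\omega .
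\]

Now expand $P$ into homogeneous parts. For $1\le j<r-\ell$, the part of degree $j$ comes only from the term $k=j$, and is given by a $j$-linear form of norm at most $\omega^{j-1}/j!$. Let $j\ge r-\ell$. By Maclaurin's inequality, the $i$th elementary symmetric function of the norms of the last $\ell$ nodes is at most $\binom\ell iB^i$. Summing over the terms $k=j+i$, the part of degree $j$ is given by a form of norm at most
\[
 \sum_{i=0}^\ell\frac{\omega^{j+i-1}}{(j+i)!}\binom\ell iB^i\le\frac{\omega^{j-1}}{j!}\Bigl(1+\frac{\omega B}j\Bigr)^\ell\le\frac{2^j\omega^{j-1}}{j!},
\]
since $\omega B\le r/2\le j$ and $\ell\le j$. Each coordinate of a multilinear form is bounded by its norm. Hence $|\int P\,d(\mu_x-\mu_y)|$ is at most the sum in the statement. Writing $f=(f-F)+\mathcal R+P$ finishes the proof.
\end{proof}

\section{Proof of the Sharp Constant (Scalar Case)}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
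In this proof $C$ depends only on $p$ and $\epsilon$. Asymptotic notation refers to $A\to\infty$, uniformly over $An^{1/(p+1)}\le r\le n/A$. Let $N$ be the smallest odd integer with $N\ge(1+\epsilon)r$. Then
\begin{equation}\label{eq:regime}
 N\to\infty,\qquad N=o(n),\qquad n=o(N^{p+1}).
\end{equation}
We construct the lists in $[-1,1]$ and dilate them at the end.

\medskip\noindent\emph{Step 1: a cluster with real weights.}
Divide $[0,\pi]$ into $N$ equal cells $I_i$ with midpoints $\phi_i=\pi/2+i\pi/N$, where $|i|\le(N-1)/2$. Let $b=\lceil2p\rceil+3$, and let $L$ be the largest odd integer not exceeding $\epsilon r/(2b)$. Consider the Jackson-type kernel
\[
 g(t)=\lambda\Bigl(\frac{T_L(t)}{Lt}\Bigr)^{2b},\qquad g_i=g(\cos\phi_i),
\]
with $\lambda>0$ chosen so that $\sum_ig_i=n-2N$. Since $L$ is odd, $g$ is a nonnegative polynomial. Its degree is less than $N-r$, and $\lambda=g_0\le n$. We have $|T_L|\le1$ on $[-1,1]$, $L\ge N/C$ and $|\cos\phi_i|\ge2|i|/N$. Consequently
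\begin{equation}\label{eq:decay}
 g_i\le Cn(1+|i|)^{-2b}.
\end{equation}
Put $M=\lceil N^{1/4}\rceil$. For large $A$ we have $n\le M^{4p+4}$, and so
\begin{equation}\label{eq:tail}
 \sum_{|i|>M}g_i\le CnM^{1-2b}\le C/M .
\end{equation}

Let $V_0$ be the step function equal to $(-1)^ig_i$ on $I_i$. For $1\le k\le r$,
\begin{equation}\label{eq:orth}
 \int_0^\pi V_0(\theta)\sin k\theta\,d\theta=\frac2k\sin\Bigl(\frac{k\pi}{2N}\Bigr)\sum_i(-1)^ig(\cos\phi_i)\sin k\phi_i=0 .
\end{equation}
To see the last equality, note that $g(\cos\theta)\sin k\theta$ is a sine polynomial of degree less than $N$. Moreover, $(-1)^i$ equals $\sin N\phi_i$ up to a sign independent of $i$, and $\sum_i\sin N\phi_i\sin l\phi_i=0$ for $1\le l<N$.

\medskip\noindent\emph{Step 2: rounding to integers.}
Define an integer-valued step function $V$ as follows. It vanishes outside the cells with $|i|\le M$. Split each of these cells into $M^2$ equal intervals. On each such interval in $I_i$, let $V=(-1)^i(\lfloor g_i\rfloor+1)$ on an initial fraction $g_i-\lfloor g_i\rfloor$ of the length, and let $V=(-1)^i\lfloor g_i\rfloor$ on the rest.

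On each small interval, $V-V_0$ has mean zero and modulus at most one, while $\sin k\theta$ varies by at most $\pi/M^2$ for $k\le r$. The small intervals have total length $(2M+1)\pi/N$. By~\eqref{eq:tail} and~\eqref{eq:orth}, the numbers $e_k=\int_0^\pi V(\theta)\sin k\theta\,d\theta$ satisfy
\begin{equation}\label{eq:ek}
 |e_k|\le\frac{(2M+1)\pi}N\cdot\frac\pi{M^2}+\frac\pi N\cdot\frac CM\le\frac1{4N}\qquad(1\le k\le r)
\end{equation}
once $A$ is large.

Let $\sigma$ be the signed measure that places the jump $V(\theta+)-V(\theta-)$ at the point $\cos\theta$. It has integer weights and total mass zero. Integration by parts gives $\int T_k\,d\sigma=ke_k$ for $1\le k\le r$. Also, $\sigma((-\infty,\cos\theta])=-V(\theta)$ for almost every $\theta\in[0,\pi]$.

The restriction of $V$ to $I_i$, extended by zero, has two endpoint jumps of size at most $g_i+1$ and at most $2M^2$ other jumps, each of size one. Thus the positive and negative parts of $\sigma$ each have mass at most
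\begin{equation}\label{eq:count}
 \sum_ig_i+CM^3\le n-N .
\end{equation}
On $I_i$ we have $|\cos\theta|\le\pi(|i|+1)/N$. From~\eqref{eq:decay} and~\eqref{eq:regime} we get
\begin{equation}\label{eq:cost}
 \int|t|^p\,d|\sigma|\le CnN^{-p}+CM^3=o(N).
\end{equation}
Since $\sin\theta=1-o(1)$ on the support of $V$, we also get
\begin{equation}\label{eq:gain}
 \int\bigl|\sigma((-\infty,t])\bigr|\,dt=\int_0^\pi|V|\sin\theta\,d\theta=(1-o(1))\frac\pi N\sum_{|i|\le M}g_i=(1-o(1))\frac{\pi n}N .
\end{equation}

\medskip\noindent\emph{Step 3: making the moments equal.}
Set $e_k=0$ for $r<k<N$. By~\eqref{eq:ek}, Lemma~\ref{lem:correct} provides $u$ such that $\sigma+\tau_u$ annihilates all polynomials of degree at most $r$. Let $x$ list the positive atoms of $\sigma$ and of $\tau_u$, with multiplicity, and let $y$ list the negative atoms. The two lists have the same length, which is at most $n$ by~\eqref{eq:count}. Pad both with zeros to length $n$. Then $n(\mu_x-\mu_y)=\sigma+\tau_u$, so the first $r$ moments agree.

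The counting function of $\tau_u$ has $L^1$ norm $2=o(n/N)$. Hence~\eqref{eq:U} and~\eqref{eq:gain} give $W_1(\mu_x,\mu_y)\ge(1-o(1))\pi/N$. By a Riemann sum, $\tau_u$ contributes $(\gamma_p+o(1))N$ to each of $\sum_i|x_i|^p$ and $\sum_i|y_i|^p$. By~\eqref{eq:cost}, $\sigma$ contributes $o(N)$. We may therefore dilate both lists by a common factor $(1-o(1))(n/(\gamma_pN))^{1/p}$ and obtain an admissible pair. This yields
\[
 \Delta_p(n,r)\ge(1-o(1))\,\kappa_p\,n^{1/p}N^{-1-1/p}\ge(1-o(1))(1+\epsilon)^{-2}\kappa_p\,\rho_p(n,r).
\]
Running the argument with $\epsilon/3$ in place of $\epsilon$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Now asymptotic notation refers to $r\to\infty$, uniformly in $n$ and in the lists. Let $x,y$ be admissible, with counting function $U\ne0$. Put
\[
 R=n^{1/p},\qquad B=\Bigl(\frac n{\gamma_pr}\Bigr)^{1/p},\qquad\omega=\frac{(1-\epsilon)r}B,\qquad m=2\lfloor r/4\rfloor .
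\]
The function $U$ is supported in $[-R,R]$. By~\eqref{eq:U}, it is orthogonal to polynomials of degree less than $2m$. Note that $R/B\le r$ and $R\omega\le r^2$.

Apply Lemma~\ref{lem:classical}(b) to $f(t)=\int_{-\infty}^t\sgn U$, which is bounded by $2R$. The resulting function $F$ satisfies $|F'(z)|\le(2r^2+2)e^{\omega|\im z|}$ by Lemma~\ref{lem:classical}(a). By~\eqref{eq:U},
\begin{equation}\label{eq:split}
 \int|U|=\int U(f-F)'+\int UF'\le\frac{\pi n}\omega+\Bigl|\int UF'\Bigr| .
\end{equation}
We will show that the last term is $o(1)\int|U|$.

\medskip\noindent\emph{Step 1: reduction to interlacing measures.}
Consider the vector $\sgn U(t)\,(F'(t),1,t,\dots,t^{2m-1})$ under the probability density $|U|/\int|U|$. Its mean is a convex combination of its values at finitely many distinct points $t_i$ with $U(t_i)\ne0$. The weights belong to the polytope
\[
 \Bigl\{\lambda\ge0:\ \sum_i\lambda_i=1,\ \ \sum_i\lambda_i\sgn U(t_i)\,t_i^k=0\ \text{ for }0\le k<2m\Bigr\}.
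\]
The convex function $|\sum_i\lambda_i\sgn U(t_i)F'(t_i)|$ is maximized at a vertex, which has at most $2m+1$ nonzero coordinates. At that vertex, $\sum_i\lambda_i\sgn U(t_i)\delta_{t_i}$ is a nonzero measure annihilating polynomials of degree less than $2m$. By the Vandermonde determinant, it has exactly $2m+1$ atoms $z_0<\dots<z_{2m}$, with weights proportional to $1/\prod_{i\ne j}(z_j-z_i)$. These weights alternate in sign. The measure therefore equals $\pm(\alpha-\beta)/2$, with $\alpha,\beta$ as in Lemma~\ref{lem:jacobi}. We conclude that
\begin{equation}\label{eq:circuit}
 \Bigl|\int UF'\Bigr|\le\frac12\Bigl|\int F'\,d(\alpha-\beta)\Bigr|\int|U|,
\end{equation}
and that $U$ alternates in sign along $z_0,\dots,z_{2m}$.

\medskip\noindent\emph{Step 2: counting data points.}
The estimates in this step are symmetric in $x$ and $y$. Since $U$ is integer-valued, we may thus assume that $U(z_j)\ge1$ for odd $j$ and $U(z_j)\le-1$ for even $j$. For odd $j$, the interval $(z_{j-1},z_j]$ then contains at least two entries of $x$, and $(z_j,z_{j+1}]$ contains at least two entries of $y$.

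To each odd $j$ with $3\le j\le2m-3$, assign the interval $(z_j,z_{j+2}]$ if $z_j\ge0$, and $(z_{j-2},z_j]$ if $z_j<0$. These intervals are disjoint, and each contains at least four data points of modulus at least $|z_j|$. Hence
\begin{equation}\label{eq:zp}
 \sum_{j\text{ odd},\ 3\le j\le2m-3}|z_j|^p\le\frac n2 .
\end{equation}
For $p=1$ we can include the two extreme odd indices as well. Indeed, since $\sum x_i=\sum y_i$,
\begin{equation}\label{eq:z1}
 2\sum_{j\text{ odd}}|z_j|\le\sum_i(y_i)_++\sum_i(x_i)_-=\frac12\sum_i(|x_i|+|y_i|)\le n .
\end{equation}

\medskip\noindent\emph{Step 3: the size of $\bar a$.}
Let $\psi(t)=\sgn(t)|t|^{p-1}$, with $\psi(0)=0$, and let
\[
 S=\sum_{l=0}^{m-1}\Bigl|\cos\frac{2\pi l}m\Bigr|^p,\qquad
 H_{jk}=\frac1m\sum_{l=0}^{m-1}\psi\Bigl(\cos\frac{2\pi l}m\Bigr)\cos\frac{2\pi l(j-k)}m .
\]
Then $2S=(1+o(1))\gamma_pr$. The symmetric circulant $m\times m$ matrix $H$ has eigenvalues $\psi(\cos(2\pi l/m))$. Its diagonal vanishes because $m$ is even, and $H_{j,j+1}=S/m$. Therefore $\tr(JH)=\frac{2S}m\sum_ka_k$.

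In an orthonormal eigenbasis of $J$, we have instead $\tr(JH)=\sum_{j\text{ odd}}z_j\eta_j$, where the $\eta_j$ are the diagonal entries of $H$ in that basis. They are obtained from the eigenvalues of $H$ by a doubly stochastic matrix. So $|\eta_j|\le1$, and for $p>1$ Jensen's inequality gives $\sum_j|\eta_j|^{p/(p-1)}\le S$. For $p>1$, H\"older's inequality and~\eqref{eq:zp} now yield
\[
 \tr(JH)\le(n/2)^{1/p}S^{1-1/p}+2R=(1+o(1))(n/2)^{1/p}S^{1-1/p}.
\]
For $p=1$, we have $\tr(JH)\le n/2$ by~\eqref{eq:z1}. In both cases,
\begin{equation}\label{eq:abar}
 2\bar a\le(1+o(1))\Bigl(\frac n{2S}\Bigr)^{1/p}=(1+o(1))B .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Choose $\eta=\eta(\epsilon)>0$ so small that $\frac12\arsinh(2\eta)>(1-\epsilon)\eta$, and put $h=\eta B$. By~\eqref{eq:abar}, there is $c=c(\epsilon)>0$ such that, for large $r$,
\[
 \omega h-(m-2)\arsinh(h/\bar a)\le r\Bigl((1-\epsilon)\eta-\tfrac12\arsinh(2\eta)+o(1)\Bigr)\le-cr .
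\]
Lemma~\ref{lem:jacobi} gives $|\int F'\,d(\alpha-\beta)|\le4(2r^2+2)(1+r/\eta)e^{-cr}=o(1)$. Combining this with~\eqref{eq:split} and~\eqref{eq:circuit},
\[
 W_1(\mu_x,\mu_y)=\frac1n\int|U|\le(1+o(1))\frac\pi\omega=\frac{1+o(1)}{1-\epsilon}\,\kappa_p\,\rho_p(n,r).
\]
Replacing $\epsilon$ by $\epsilon/3$ proves the claim.
\end{proof}

\section{Proofs for Random Vectors (Theorems~\ref{thm:rate} and~\ref{thm:threshold})}

Both theorems follow from one upper estimate and one family of examples.

\begin{lemma}[Upper Estimate]\label{lem:upper}
Suppose that $\frac1n\sum_i\ex\norm{Y_{i,n}}^p\le1$ and $2\le r\le n$. For every $\omega_0>0$,
\[
 \ex W_1(\mu_n,\bar\mu_n)\le C(d)\Bigl(\rho_p(n,r)+\frac1{\omega_0}+\frac1{\omega_0}\sum_{j=1}^r\frac{(2ed\,\omega_0)^j}{j!}s_{j,n}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\mu_n'$ be an independent copy of $\mu_n$. By the dual formula and Jensen's inequality, $\ex W_1(\mu_n,\bar\mu_n)\le\ex W_1(\mu_n,\mu_n')$. Apply Lemma~\ref{lem:kergin} to the two samples with the random bandwidth $\omega=\min\{\omega_0,r/(2eB)\}$. This gives
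\[
 W_1(\mu_n,\mu_n')\le C(d)\Bigl(\frac1{\omega_0}+\frac{2eB}r\Bigr)+\sum_{j=1}^r\frac{2^j\omega_0^{j-1}}{j!}D_j .
\]
Since $\ell\ge r/3$, we have $\ex B\le(2n/\ell)^{1/p}\le6(n/r)^{1/p}$. To bound $D_j$, we use the polarization identity
\[
 v_{i_1}\cdots v_{i_j}=\frac1{2^jj!}\sum_{\chi\in\{-1,1\}^j}\chi_1\cdots\chi_j\,(\chi_1v_{i_1}+\dots+\chi_jv_{i_j})^j .
\]
Each linear form on the right has norm at most $j$. Moreover, $\ex|\int\langle\theta,v\rangle^jd(\mu_n-\mu_n')|\le\sqrt2\,s_{j,n}$ for unit vectors $\theta$. Thus $\ex D_j\le\sqrt2\,d^j(j^j/j!)s_{j,n}\le\sqrt2\,(ed)^js_{j,n}$, and the lemma follows by taking expectations.
\end{proof}

\begin{lemma}[Examples for Every $r$]\label{lem:all}
For all $1\le r<n$, we have $\Delta_p(n,r)\ge2/n$ and $\Delta_p(n,r)\ge c(p)\min\{1,\rho_p(n,r)\}$.
\end{lemma}
\begin{proof}
The Chebyshev pair of size $n$ gives the first bound. Let $A=A(p,1/2)$ be as in Theorem~\ref{thm:main}. The first bound implies the second when $n$ is bounded in terms of $p$. It also does so when $r\ge n/A$, since then $\rho_p(n,r)\le A^2/n$. We may therefore assume that $r\le n/A$ and $r_0:=\lceil An^{1/(p+1)}\rceil\le n/A$. If $r\ge r_0$, apply Theorem~\ref{thm:main}(a). If $r<r_0$, use $\Delta_p(n,r)\ge\Delta_p(n,r_0)$ and $\rho_p(n,r_0)\ge(2A)^{-2}$.
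\end{proof}

To turn a pair $x,y\in\reals^n$ into random vectors, select one list with a fair coin, permute it uniformly, and place it on the first coordinate axis of $\reals^d$. The resulting vectors are exchangeable, and $\bar\mu_n=(\mu_x+\mu_y)/2$. Consequently
\begin{equation}\label{eq:coin}
 W_1(\mu_n,\bar\mu_n)=\tfrac12W_1(\mu_x,\mu_y),\qquad s_{k,n}=\frac12\Bigl|\int t^k\,d(\mu_x-\mu_y)\Bigr| .
\end{equation}
An admissible pair gives $\ex\norm{Y_{i,n}}^p\le1$ and $s_{k,n}=0$ for $k\le r$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Transporting through the origin gives $\mathcal E\le2$, which settles the upper bound for $r=1$. For $r\ge2$ and $\delta>0$, apply Lemma~\ref{lem:upper} with $\omega_0=\log(1/\delta)/(2ed)$. The sum over $j$ is then at most $\delta e^{\log(1/\delta)}=1$. For $\delta=0$, let $\omega_0\to\infty$. Together with $\mathcal E\le2$, this proves the upper bound.

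Lemma~\ref{lem:all} and~\eqref{eq:coin} give $\mathcal E\ge c(p)\min\{1,\rho_p(n,r)\}$ and $\mathcal E\ge1/n$. It remains to obtain the logarithmic term for $\delta>0$, for which the usual Chebyshev example suffices. Let $L=\lceil\log_2(1/\delta)\rceil$. If $L>n$, then $\mathcal E\ge1/L$. Otherwise, take $\lfloor n/L\rfloor$ copies of the Chebyshev pair of size $L$, multiply all entries by $1/2$, and pad with zeros. By~\eqref{eq:coin}, $s_{k,n}=0$ for $k<L$ and $s_{k,n}\le2^{-k}\le\delta$ for $k\ge L$. The distance between the lists is $\lfloor n/L\rfloor/n\ge1/(2L)$. Hence $\mathcal E\ge1/(4L)\ge1/(8\log_2(1/\delta))$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $r_n/n^{1/(p+1)}\to\infty$, which is equivalent to $\rho_p(n,r_n)\to0$. After a fixed rescaling, which changes only $\zeta$, Lemma~\ref{lem:upper} applies with $r=r_n$. For fixed $\omega_0$, the series $\sum_j(2ed\,\omega_0\zeta\sqrt j)^j/j!$ converges. Conditions (b) and (c) and dominated convergence then give $\limsup_n\ex W_1(\mu_n,\bar\mu_n)\le C(d)/\omega_0$. Letting $\omega_0\to\infty$ proves the first assertion.

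Otherwise, $\rho_p(n,r_n)$ is bounded away from zero along a subsequence. For these $n$, form the $n$th row from an admissible pair provided by Lemma~\ref{lem:all}. Let all other rows be zero. Conditions (a) and (c) hold, with $s_{k,n}=0$ for $k\le r_n$, and (b) holds because $r_n\to\infty$. By~\eqref{eq:coin}, $W_1(\mu_n,\bar\mu_n)$ stays above a positive constant along the subsequence.
\end{proof}

\end{document}
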